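# Equilibrium Problems and Fixed-Point Problems of Right Bregman Relatively Nonexpansive Mappings: A Dichotomy in Rearrangement-Invariant Spaces and $\ell_p$-Sums

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Bregman distance of a kernel $f$ is not symmetric, so it defines a left and a right class of relatively nonexpansive mappings. Extragradient algorithms are known to find a common solution of a pseudomonotone Bregman–Lipschitz-type equilibrium problem and the fixed-point problem of a left mapping. We determine when a measurable algorithm can do this for right mappings. We treat two families of kernels that are uniformly convex and smooth on bounded sets of separable reflexive spaces: law-invariant functions on rearrangement-invariant spaces over $[0,1]$, and functions of the norm on $\ell_p$-sums. If $\nabla f$ is weakly sequentially continuous, then an extragradient algorithm with nonconvex auxiliary problems converges strongly under the usual convexity and semicontinuity assumptions. Otherwise, no Borel function of the data gives the solution, even if the solution is unique, the equilibrium problem is unconstrained convex minimization, and the mapping is one fixed projection. For $f=\frac12\|\cdot\|^2$, the second alternative holds in $\ell_p$ and $L^p[0,1]$ whenever $1<p<\infty$ and $p\ne2$. In finite dimensions, we prove an exponential lower bound on the number of evaluations for coordinate sums of a nonquadratic scalar kernel.

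**Keywords:** equilibrium problem; right Bregman nonexpansive mapping; extragradient method; weakly continuous duality mapping; Borel selection

**MSC:** 47H09; 47J25; 03E15; 90C33

## 1. Introduction

Consider a separable reflexive real Banach space $X$, a nonempty closed convex set $C\subset X$ and a bifunction $g:C\times C\to\mathbb R$. The equilibrium problem [1] asks for
$$x^*\in C\quad\text{with}\quad g(x^*,y)\ge0\quad\text{for all }y\in C. \tag{1}$$
Its solution set is written $EP(g)$. When $g(x,y)=q(y)-q(x)$, this is the problem of minimizing $q$ over $C$.

Many algorithms seek a solution of (1) that also lies in the fixed-point set $F(S)$ of a mapping $S$; see [2,3]. Yang and Liu [4] gave a subgradient extragradient method for quasinonexpansive $S$ in Hilbert space. Lotfikar, Eskandani, Kim and Rassias [5] carried it to reflexive spaces using the Bregman distance $D_f$. After two proximal steps lead from $x_n$ to $z_n$, they put
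$$t_n=\nabla f^*\big(\alpha_n\nabla f(x_0)+(1-\alpha_n)\nabla f(z_n)\big),\qquad x_{n+1}=\nabla f^*\big(\beta_n\nabla f(z_n)+(1-\beta_n)\nabla f(St_n)\big).$$
Their strong convergence theorem concerns pseudomonotone, jointly weakly continuous bifunctions of Bregman–Lipschitz type. Its main requirement on $S$ is the *left* inequality
$$D_f(u,Sx)\le D_f(u,x),\qquad x\in X,\ u\in F(S). \tag{2}$$

Quasinonexpansiveness has a second Bregman version, the *right* inequality
$$D_f(Sx,u)\le D_f(x,u),\qquad x\in X,\ u\in F(S). \tag{3}$$
It was studied by Ibaraki and Takahashi [6] and by Martín-Márquez, Reich and Sabach [7]. For a fixed-point problem alone, Legendre duality turns (3) into (2). This does not help with the problem
$$\text{find } x^*\in\Omega:=EP(g)\cap F(S), \tag{4}$$
because one constraint is then convex in $x$ and the other is convex in $\nabla f(x)$. The same configuration underlies the em algorithm of information geometry [8]. Convergence results that combine the two sides use extra hypotheses, such as joint convexity of $D_f$ [9] or convexity of the image of $C$ under the duality mapping [10].

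We ask whether *any* algorithm solves (4) for right mappings, and we answer this for measurable algorithms and two broad families of kernels (Theorem 3). There are only two possibilities.

- The gradient $\nabla f$ is weakly sequentially continuous. Then one strongly convergent iteration solves every solvable problem satisfying assumptions A1–A4 below. It does not use the Bregman–Lipschitz constants, but its auxiliary problems are nonconvex.
- The solution cannot be obtained from the data by a Borel map, even on the problems that have exactly one solution. This excludes all measurable algorithms, including weakly convergent ones, randomized ones and those that take iterated limits.

Among law-invariant kernels, only mean–variance functionals on $L^2$ fall under the first alternative. The orientation of (2) is therefore essential to results such as [5].

For comparison, Neumann [11] showed that finding a fixed point of a nonexpansive self-mapping of the Hilbert ball is exactly as hard as taking one limit. Coding trees by convex sets is a known source of non-Borel sets in Banach space theory; see Kaufman [12]. Our task is to carry out such a coding with one linear inequality on the gradient of a *prescribed* kernel.

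Section 2 contains the definitions and tools. Section 3 presents the algorithm and proves the dichotomy. Section 4 treats standard kernels and finite dimensions, and Section 5 gives two examples.

## 2. Materials and Methods

Throughout, $X$ is separable and reflexive. A convex function $f:X\to\mathbb R$ is called *admissible* if $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, and $f$ is bounded, uniformly convex and uniformly smooth on bounded sets. Then $f^*$ is admissible too. The maps $\nabla f$ and $\nabla f^*$ are mutually inverse, and they are bounded and uniformly continuous on bounded sets ([13], Section 3.6).

The Bregman distance is
$$D_f(x,y)=f(x)-f(y)-\langle x-y,\nabla f(y)\rangle=D_{f^*}(\nabla f(y),\nabla f(x)).$$
If one of the sequences $\{x_n\}$, $\{y_n\}$ is bounded, then
$$D_f(x_n,y_n)\to0\quad\Longrightarrow\quad\|x_n-y_n\|\to0. \tag{5}$$
This is sequential consistency [14], applied to $f$ or to $f^*$.

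We assume that $f$ is admissible, that $g(x,x)=0$ on $C$, and that the following hold.

**A1.** If $x,y\in C$ and $g(x,y)\ge0$, then $g(y,x)\le0$.

**A2.** There are $c_1,c_2>0$ such that, for all $x,y,z\in C$,
$$g(x,z)\le g(x,y)+g(y,z)+c_1D_f(y,x)+c_2D_f(z,y).$$

**A3.** Each $g(x,\cdot)$ is convex and lower semicontinuous.

**A4.** Each $g(\cdot,y)$ is upper semicontinuous in the norm topology.

For $\lambda>0$ and $x,y\in C$, put
$$P(\lambda,y,x)=\operatorname{argmin}\{\lambda g(y,u)+D_f(u,x):u\in C\}.$$

**Lemma 1** ([3]). *If $z=P(\lambda,y,x)$, then for all $u\in C$,*
$$\lambda\big(g(y,u)-g(y,z)\big)\ge D_f(u,z)+D_f(z,x)-D_f(u,x).$$

**Definition 1.** A mapping $S:X\to X$ with $F(S)\ne\emptyset$ is *right Bregman relatively nonexpansive* if it satisfies (3), and $u\in F(S)$ whenever $\nabla f(x_n)\rightharpoonup\nabla f(u)$ and $\|x_n-Sx_n\|\to0$.

Equivalently, $\nabla f\circ S\circ\nabla f^*$ is Bregman relatively nonexpansive for $f^*$ in the sense of [5].

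The basic example is the *right projection* associated with a nonempty closed convex set $Q\subset X^*$:
$$R_Q=\nabla f^*\circ\operatorname{Proj}^{f^*}_Q\circ\nabla f,\qquad \operatorname{Proj}^{f^*}_Q(\xi)=\operatorname{argmin}_{\eta\in Q}D_{f^*}(\eta,\xi).$$
It is continuous, satisfies Definition 1, and has $F(R_Q)=\nabla f^*(Q)$. The point $y=R_Qx$ is characterized by
$$\nabla f(y)\in Q,\qquad\langle x-y,\eta-\nabla f(y)\rangle\le0\quad\text{for all }\eta\in Q. \tag{6}$$
For a half-space $H=\{\xi:\langle e,\xi\rangle\ge c\}$, this gives $R_Hx=x+te$, where $t\ge0$ is the least number with $\nabla f(x+te)\in H$. Evaluating $R_H$ is thus a single line search.

**Remark 1.** One could instead state the closedness condition in Definition 1 with $x_n\rightharpoonup u$. Right projections need not satisfy that variant, and Theorem 2 makes no claim about it.

**Definition 2.** Fix $X$, $f$ and $C$. A *Borel method* successively asks for values of $S$, $g$ and $P$, and produces iterates $x_n\in X$. Each query and each iterate is a Borel function of the finitely many earlier answers.

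Our negative result allows more information than this. Let $\mathcal L$ be the Polish space of convex $1$-Lipschitz functions $q:X\to\mathbb R$, with the topology of pointwise convergence. For $q\in\mathcal L$, the bifunction $g(x,y)=q(y)-q(x)$ satisfies A1–A4 on $C=X$, and $EP(g)=\operatorname{Argmin}q$. We shall consider arbitrary Borel functions of the whole of $q$.

The two families of kernels are as follows.

**Type I.** The space $X$ is a reflexive rearrangement-invariant Banach function space on $[0,1]$. The function $f$ is admissible and *law-invariant*, meaning that $f(x)=f(y)$ whenever $x$ and $y$ have the same distribution. In such a space, $L^\infty\subset X\subset L^1$ and $X^*\subset L^1$, dominated convergence holds in norm, and dyadic step functions are dense [15].

**Type II.** The space is $X=\ell_p(E)$, where $1<p<\infty$ and $E\neq\{0\}$ is separable, uniformly convex and uniformly smooth. The kernel is $f(x)=\Phi(\|x\|)$, where $\Phi(0)=0$ and $\Phi'$ is an increasing homeomorphism of $[0,\infty)$. Such a function of a uniformly convex and uniformly smooth norm is admissible ([13], Section 3.7). We write $J_p$ for the gradient of $\frac1p\|\cdot\|^p$ on $E$.

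We need three classical results.

**Lemma 2** (Ekeland [16]). *Let $M$ be a closed subset of a Banach space, let $\varepsilon>0$, and let $y_0\in M$ satisfy $\|y_0\|<\inf_{y\in M}\|y\|+\varepsilon^2$. Then some $v\in M$ satisfies $\|v-y_0\|\le\varepsilon$, $\|v\|\le\|y_0\|$ and $\|y\|\ge\|v\|-\varepsilon\|y-v\|$ for all $y\in M$.*

**Lemma 3** (Milman; see [17]). *If $A\subset X$ is bounded, then every extreme point of $\overline{\operatorname{conv}}\,A$ lies in the weak closure of $A$.*

A *tree* is a nonempty set $T$ of finite sequences of positive integers that is closed under taking initial segments. Its set of infinite branches is $[T]\subset\mathbb N^{\mathbb N}$. The trees form a closed subset of $\{0,1\}^{\mathbb N^{<\mathbb N}}$. The next fact is due to Becker (see [18], Section 35); we recall its proof.

**Lemma 4.** *No Borel set of trees contains every tree with exactly one branch and omits every tree with no branch.*

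**Proof of Lemma 4.** Suppose that $\mathcal B$ is such a set, and let $A\subset\mathbb N^{\mathbb N}$ be Borel. Then $A$ is a continuous injective image of a closed subset of $\mathbb N^{\mathbb N}$ ([18], 13.7). Hence there is a closed set $G\subset\mathbb N^{\mathbb N}\times\mathbb N^{\mathbb N}$ whose section $G_a$ is a singleton for $a\in A$ and is empty otherwise.

Let $T(a)$ consist of the empty sequence and all $\sigma$ such that $((a_1,\dots,a_{|\sigma|}),\sigma)$ extends to a member of $G$. The map $a\mapsto T(a)$ is continuous and $[T(a)]=G_a$. So $A$ is a continuous preimage of $\mathcal B$. All Borel sets would then lie in one class of the Borel hierarchy, which is false ([18], 22.4). □

## 3. Main Results

We begin with the positive half. Algorithm 1 combines the step-size rule of [4,5] with shrinking sets as in [19]. These sets are not convex here, so we replace the usual projection by a lexicographic choice.

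---

**Algorithm 1.** Extragradient algorithm with primal and dual cuts

Fix a dense sequence $\{a_m\}_{m\ge1}$ in $C$ and put $B_{k,m}=\{u\in C:\|u-a_m\|\le2^{-k}\}$. Choose any $\lambda_0>0$ and $\mu\in(0,1)$. Start with $\Omega_0=C$ and $n=0$.

**Step 1.** Find the lexicographically least $(m_0,\dots,m_n)$ such that
$$\Omega_n\cap B_{0,m_0}\cap\dots\cap B_{n,m_n}\ne\emptyset,$$
and put $x_n=a_{m_n}$. If $\Omega_n=\emptyset$, put $x_n=a_1$.

**Step 2.** Compute $y_n=P(\lambda_n,x_n,x_n)$, $z_n=P(\lambda_n,y_n,x_n)$ and
$$\Delta_n=g(x_n,z_n)-g(x_n,y_n)-g(y_n,z_n),\qquad\Gamma_n=D_f(z_n,y_n)+D_f(y_n,x_n).$$

**Step 3.** Let $\Omega_{n+1}$ be the set of $u\in\Omega_n$ such that
$$D_f(u,z_n)+\Gamma_n\le D_f(u,x_n)+\lambda_n\Delta_n,\qquad D_f(Sx_n,u)\le D_f(x_n,u). \tag{7}$$
Put $\lambda_{n+1}=\min\{\lambda_n,\mu\Gamma_n/\Delta_n\}$ if $\Delta_n>0$, and $\lambda_{n+1}=\lambda_n$ otherwise. Increase $n$ by one and return to Step 1.

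---

The first inequality in (7) is affine in $u$, and the second is affine in $\nabla f(u)$.

**Lemma 5.** *The sequence $\{\lambda_n\}$ decreases to a positive limit. If $S$ satisfies (3), then $\Omega\subset\Omega_n$ for all $n$.*

**Proof of Lemma 5.** By A2, $\Delta_n\le\max(c_1,c_2)\Gamma_n$. Hence $\lambda_n\ge\min\{\lambda_0,\mu/\max(c_1,c_2)\}$.

Let $u\in\Omega$. Lemma 1 gives
$$\lambda_n\big(g(y_n,u)-g(y_n,z_n)\big)\ge D_f(u,z_n)+D_f(z_n,x_n)-D_f(u,x_n),$$
$$\lambda_n\big(g(x_n,z_n)-g(x_n,y_n)\big)\ge\Gamma_n-D_f(z_n,x_n).$$
By A1, $g(y_n,u)\le0$, so adding the two lines gives the first inequality in (7). The second is (3). □

**Lemma 6.** *Suppose that $\nabla f$ is weakly sequentially continuous on every closed ball of radius one. Then Algorithm 1 is a Borel method. If $\Omega_\infty=\bigcap_n\Omega_n$ is nonempty, then $\{x_n\}$ converges strongly to a point of $\Omega_\infty$.*

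**Proof of Lemma 6.** On each weakly compact set $B_{0,m}$, the inequalities (7) are preserved when $u$ converges weakly and the other data converge in norm. This has two consequences. First, the sets $\Omega_n\cap B_{0,m}$ are weakly compact. Second, for a fixed tuple, the condition in Step 1 is a closed condition on the earlier data. The method is therefore Borel.

Define $\bar m_0,\bar m_1,\dots$ successively as the least indices for which
$$A_k=\Omega_\infty\cap B_{0,\bar m_0}\cap\dots\cap B_{k,\bar m_k}$$
is nonempty. This is possible because the balls of each radius cover $C$. The closed sets $A_k$ shrink to a point $\bar x\in\Omega_\infty$.

We claim that, for each $k$, the tuple in Step 1 eventually begins with $(\bar m_0,\dots,\bar m_k)$. Assume this for the indices before $k$. Replacing $\bar m_k$ by any of the finitely many smaller indices makes $A_k$ empty. By weak compactness, the corresponding intersection with $\Omega_n$ in place of $\Omega_\infty$ is empty for large $n$. The index $\bar m_k$ itself remains available, so the claim follows by induction.

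Thus $\|x_n-\bar x\|\le2^{-n}+2^{1-k}$ for each $k$ and all large $n$. □

**Theorem 1.** *Let $f$ be admissible, and let $\nabla f$ be weakly sequentially continuous on every closed ball of radius one. Let $g$ satisfy A1–A4, let $S$ be right Bregman relatively nonexpansive, and let $\Omega\ne\emptyset$. Then Algorithm 1 converges strongly to a point of $\Omega$.*

**Proof of Theorem 1.** By Lemmas 5 and 6, $x_n\to\bar x$, and $u=\bar x$ satisfies (7) for every $n$. Hence $D_f(Sx_n,\bar x)\to0$. By (5), $Sx_n\to\bar x$, and Definition 1 gives $\bar x\in F(S)$.

The step-size rule gives $\lambda_{n+1}\Delta_n\le\mu\Gamma_n$. Therefore
$$(1-\mu\lambda_n/\lambda_{n+1})\Gamma_n\le D_f(\bar x,x_n)\to0.$$
It follows that $\Gamma_n\to0$ and $y_n\to\bar x$. For $u\in C$, A2 and Lemma 1 yield
$$g(y_n,u)\ge\frac{D_f(u,y_n)-D_f(u,x_n)}{\lambda_n}-c_1D_f(y_n,x_n)-c_2D_f(u,y_n).$$
By A4, $g(\bar x,u)\ge-c_2D_f(u,\bar x)$. Apply this to $u_t=\bar x+t(u-\bar x)$ with $0<t<1$. By A3,
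$$t\,g(\bar x,u)\ge g(\bar x,u_t)\ge-c_2D_f(u_t,\bar x)=o(t).$$
Hence $g(\bar x,u)\ge0$. □

We turn to the negative half. Let $\overline{\mathbb N}=\mathbb N\cup\{\infty\}$ be the one-point compactification of $\mathbb N$.

**Definition 3.** A *frame* for $f$ consists of a vector $e\in X$, a number $c$, and a weakly continuous injection $\omega\mapsto x_\omega$ of $\overline{\mathbb N}^{\mathbb N}$ into $X$, such that:

**F1.** $\langle e,\nabla f(x_\omega)\rangle\ge c$ if and only if $\omega\in\mathbb N^{\mathbb N}$.

**F2.** Every point $x$ of $K=\overline{\operatorname{conv}}\{x_\omega:\omega\in\overline{\mathbb N}^{\mathbb N}\}$ with $\langle e,\nabla f(x)\rangle\ge c$ is an extreme point of $K$.

**Theorem 2.** *Suppose that the admissible function $f$ has a frame. Put $H=\{\xi:\langle e,\xi\rangle\ge c\}$ and $S=R_H$. For every Borel map $s:\mathcal L\times[0,1]\to X$, there is a weakly sequentially continuous $q\in\mathcal L$ such that $\operatorname{Argmin}q\cap F(S)$ is a single point $x^*$ and*
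$$s(q,t)\ne x^*\quad\text{for almost every }t\in[0,1].$$
*Moreover, the set of $q\in\mathcal L$ with $\operatorname{Argmin}q\cap F(S)\ne\emptyset$ is not Borel.*

**Proof of Theorem 2.** Identify a finite sequence $\sigma$ with $(\sigma,\infty,\infty,\dots)\in\overline{\mathbb N}^{\mathbb N}$. The closure $\overline T$ of a tree $T$ is then compact, and $\overline T\cap\mathbb N^{\mathbb N}=[T]$. Put $C_T=\overline{\operatorname{conv}}\{x_\sigma:\sigma\in T\}$. We claim that
$$C_T\cap F(S)=\{x_\omega:\omega\in[T]\}. \tag{8}$$
If $\omega\in[T]$, then $x_\omega\in C_T$ by weak continuity, and $x_\omega\in F(S)$ by F1. Conversely, a point of $C_T\cap F(S)$ is extreme in $K$ by F2, and hence is extreme in $C_T$. By Lemma 3, it equals $x_\omega$ for some $\omega\in\overline T$. By F1, $\omega\in[T]$. This proves (8).

Let $\{\xi_n\}_{n\ge1}$ be dense in the unit ball of $X^*$, and define
$$q_T(x)=\sum_{n\ge1}2^{-n}\Big(\langle x,\xi_n\rangle-\sup_{\sigma\in T}\langle x_\sigma,\xi_n\rangle\Big)_+.$$
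This function belongs to $\mathcal L$ and is weakly sequentially continuous. Since $C_T$ is bounded, separation gives $\operatorname{Argmin}q_T=q_T^{-1}(0)=C_T$. The map $T\mapsto q_T$ is Borel.

Let $\mathcal B$ be the set of trees $T$ for which
$$\{t\in[0,1]:q_T(s(q_T,t))=0\ \text{ and }\ \nabla f(s(q_T,t))\in H\}$$
has positive measure. By Fubini's theorem, $\mathcal B$ is Borel. By (8), it omits every tree without a branch. Lemma 4 shows that it also omits a tree $T$ with exactly one branch. The function $q=q_T$ has the required properties.

If the set in the last assertion were Borel, then so would be its preimage $\{T:[T]\ne\emptyset\}$, contrary to Lemma 4. □

**Remark 2.** The variable $t$ represents all the random choices of an algorithm. A sequence of Borel maps into $X$ converges weakly on a Borel set, and its weak limit is Borel there, because $X$ is separable and reflexive. The same holds for strong limits. Theorem 2 therefore applies to any countable nesting of such limits. The algorithm may use subgradients, line searches or any other measurable operations on $q$.

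It remains to construct frames. We start with Type I.

**Lemma 7.** *Let $(X,f)$ be of Type I. Either $f$ has a frame, or $X=L^2[0,1]$ with an equivalent norm and*
$$f(x)=\theta\Big(\int x\Big)+a\Big\|x-\int x\Big\|_2^2 \tag{9}$$
*for some $a>0$ and some continuously differentiable $\theta:\mathbb R\to\mathbb R$.*

**Proof of Lemma 7.** We may assume that $f(0)=0$. Consider a dyadic interval $B$, functions $x,e\in X$ that are constant on $B$, and a bounded mean-zero function $h$ supported in $B$.

**Case 1.** For some such choice, $\langle e,\nabla f(x+h)\rangle\ne\langle e,\nabla f(x)\rangle$.

Put $\phi(u)=\langle e,\nabla f(x+u)\rangle$. Changing the sign of $e$ if necessary, we have $c:=\phi(h)>\phi(0)$. Let
$$U=\Big\{u:\ u=0\text{ off }B,\ \ |u|\le\|h\|_\infty,\ \ \int u=0\Big\}.$$
For $u\in U$, the distribution of $x+te+u$ depends only on $t$ and the distribution of $u$. Differentiating $f(x+te+u)$ at $t=0$ shows that $\phi$ is law-invariant on $U$.

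The number
$$\rho=\inf\{\|u\|_2:u\in U,\ \phi(u)\ge c\}$$
is attained. Indeed, the terms of a minimizing sequence can be rearranged to be monotone on $B$. Helly's selection theorem and dominated convergence then give a minimizer $u^*$. Since $\phi(0)<c$, we have $\rho>0$.

Split $B$ into intervals $B_k$ of length $2^{-k}|B|$, $k\ge1$. Let $h_{k,j}$ vanish off $B_k$ and consist on $B_k$ of $j$ consecutive copies of $u^*|_B$, each compressed to length $|B_k|/j$. Since $u^*$ is bounded with mean zero, $h_{k,j}\rightharpoonup0$ as $j\to\infty$. These functions are nonzero, so after passing to a subsequence in $j$ they are distinct. Put $h_{k,\infty}=0$ and
$$x_\omega=x+\sum_{k\ge1}h_{k,\omega_k}.$$
By dominated convergence, the series converges in $X$ uniformly in $\omega$. Thus $\omega\mapsto x_\omega$ is a weakly continuous injection.

If all $\omega_k$ are finite, then $x_\omega-x$ has the distribution of $u^*$. Otherwise $\|x_\omega-x\|_2<\rho$. This proves F1. Next, $K-x$ lies in the closed convex set $\{u\in U:\|u\|_2\le\rho\}$. A point of this set with $\phi(u)\ge c$ has $\|u\|_2=\rho$, so it is extreme. This proves F2.

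**Case 2.** For every such choice, $\langle e,\nabla f(x+h)\rangle=\langle e,\nabla f(x)\rangle$.

Then $t\mapsto f(tx+h)-f(tx)$ has derivative zero, so
$$f(x+h)=f(x)+f(h). \tag{10}$$
Let $\chi_B$ equal $1$ on the left half of $B$, $-1$ on its right half, and $0$ elsewhere. Put $\gamma(t)=f(t\chi_{[0,1]})$. The sum of the functions $t\chi_B$ over all dyadic intervals of one length has the distribution of $t\chi_{[0,1]}$. By (10) and law invariance, $f(t\chi_B)=|B|\gamma(t)$.

The two functions
$$s\chi_{[0,1]}+t\chi_{[0,1/2]}+t\chi_{[1/2,1]},\qquad(s+t)\chi_{[0,1/2]}+(s-t)\chi_{[1/2,1]}$$
have the same distribution. Hence
$$2\gamma(s)+2\gamma(t)=\gamma(s+t)+\gamma(s-t).$$
The continuous solutions of this equation are $\gamma(t)=at^2$, and $a>0$ by strict convexity.

Applying (10) along the Haar expansion gives (9) for dyadic step functions, with $\theta(t)=f(t\mathbf 1)$. Since $f$ is coercive and bounded on bounded sets, the norms of $X$ and $L^2$ are equivalent on mean-zero dyadic step functions. They are then equivalent on all dyadic step functions, and density completes the proof. □

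In Type II, the space $E$ need not have any symmetries. The following lemma takes the place of rearrangement.

**Lemma 8.** *Let $M$ be a closed subset of a uniformly convex Banach space, and suppose that $M$ is not weakly sequentially closed. Then there are distinct points $v_j\in M$ with $v_j\rightharpoonup v_\infty\notin M$ such that $V=\overline{\operatorname{conv}}\{v_j:j\in\mathbb N\}$ satisfies*
$$V\cap M=\{v_j:j\in\mathbb N\},$$
*and each $v_j$, $j\in\mathbb N$, is an extreme point of $V$.*

**Proof of Lemma 8.** After a translation, there are $w_j\in M$ with $w_j\rightharpoonup0\notin M$. Put
$$W_n=\overline{\operatorname{conv}}\{w_j:j\ge n\},\qquad r_n=\inf\{\|y\|:y\in M\cap W_n\}.$$
The numbers $r_n$ are positive, nondecreasing and bounded. After rescaling, $r_n\to1$. Choose $y_n\in M\cap W_n$ with $\|y_n\|\to1$. Then $y_n\rightharpoonup0$.

By uniform convexity, there is $\delta\in(0,1/4)$ such that
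$$\|a\|,\|b\|\le1+\delta,\quad\|a+b\|>2(1-\delta)\quad\Longrightarrow\quad\|a-b\|<1/2. \tag{11}$$
Put $\varepsilon=\delta/6$ and fix $N$ with $r_N>1-\varepsilon^2$. For large $n$, we have $y_n\in M\cap W_N$ and $\|y_n\|<r_N+\varepsilon^2$. Lemma 2 gives $v_n\in M\cap W_N$ with $\|v_n-y_n\|\le\varepsilon$, $\big|\|v_n\|-1\big|<\varepsilon^2$ and
$$\|y\|\ge\|v_n\|-\varepsilon\|y-v_n\|\qquad\text{for all }y\in M\cap W_N. \tag{12}$$

Pass to a subsequence with $v_j\rightharpoonup v_\infty$. Then $v_\infty\in W_N$ and $\|v_\infty\|\le\varepsilon<r_N$, so $v_\infty\notin M$. For each $j$,
$$\liminf_i\|v_i-v_j\|\ge\|v_\infty-v_j\|>1/2.$$
After passing to a further subsequence, $\|v_i-v_j\|\ge1/2$ whenever $i\ne j$.

Every point of $V$ has the form $y=\sum_{j\in\overline{\mathbb N}}\theta_jv_j$, with $\theta_j\ge0$ and $\sum\theta_j=1$. Indeed, the set of these sums is convex, and it is a weakly continuous image of the compact set of probability measures on $\overline{\mathbb N}$.

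Suppose that such a point $y$ lies in $M$. Let $\zeta$ be a functional of norm one with $\zeta(y)=\|y\|$. Since $\|y\|\ge r_N>1-\delta$, some finite $j$ satisfies $\zeta(v_j)>1-\delta$. By (11), $\zeta(v_i)\le1-\delta$ for all other finite $i$, and this also holds for $i=\infty$. Consequently,
$$\|y\|\le\theta_j\|v_j\|+(1-\theta_j)(1-\delta)\le\|v_j\|-(1-\theta_j)(\delta-\varepsilon^2).$$
On the other hand, $\|y-v_j\|\le4(1-\theta_j)$, so (12) gives
$$\|y\|\ge\|v_j\|-4\varepsilon(1-\theta_j).$$
As $\delta-\varepsilon^2>4\varepsilon$, we obtain $\theta_j=1$.

Thus every representation of a point of $V\cap M$ is concentrated at one finite index. This proves both assertions. □

**Lemma 9.** *Let $(X,f)$ be of Type II. Either $f$ has a frame, or $\Phi$ is a multiple of $t^p$ and $J_p$ is weakly sequentially continuous on $E$.*

**Proof of Lemma 9.** Put $w(t)=\Phi'(t)/t^{p-1}$. For $x=(x_k)\ne0$,
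$$\nabla f(x)=w(\|x\|)\,(J_px_k)_k.$$

**Case 1.** The function $w$ is not constant.

Choose $0<a<b'$ and a sign $\tau$ with $\tau w(a)<\tau w(b')$. Let $b$ be the least $t>a$ with $\tau w(t)\ge\tau w(b')$. Then $\tau w(t)<\tau w(b)$ for $a\le t<b$.

Take unit vectors $u_0$ and $u_{k,j}$ ($k,j\ge1$) in $X$, each supported on its own coordinate, and put $u_{k,\infty}=0$. The formula
$$x_\omega=au_0+(b^p-a^p)^{1/p}\sum_{k\ge1}2^{-k/p}u_{k,\omega_k}$$
defines a weakly continuous injection. Let $e=\tau u_0$ and $c=\tau w(b)a^{p-1}$. Every $x\in K$ satisfies
$$a\le\|x\|\le b,\qquad\langle e,\nabla f(x)\rangle=\tau w(\|x\|)a^{p-1}.$$
So on $K$, the inequality $\langle e,\nabla f(x)\rangle\ge c$ means that $\|x\|=b$. This gives F1, and F2 follows from strict convexity of the norm.

**Case 2.** The function $w$ is constant, say $w=1$, and $J_p$ is not weakly sequentially continuous.

Then there are $e_0\in E$ and $c_0\in\mathbb R$ such that, with $\phi(y)=\langle e_0,J_py\rangle$, the closed set $M=\{\phi\ge c_0\}$ is not weakly sequentially closed. Take $v_j$, $v_\infty$ and $V$ from Lemma 8. We have $\phi<c_0$ on $V\setminus\{v_j:j\in\mathbb N\}$. Each $v_j$ is a norm limit of nonextreme points of $V$, so $\phi(v_j)=c_0$ for finite $j$. Put
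$$x_\omega=(2^{-k}v_{\omega_k})_{k\ge1},\qquad e=(2^{-k}e_0)_{k\ge1},\qquad c=c_0\sum_{k\ge1}2^{-kp}.$$
Again $\omega\mapsto x_\omega$ is a weakly continuous injection. Each $x\in K$ has the form $(2^{-k}y_k)$ with $y_k\in V$, and
$$\langle e,\nabla f(x)\rangle=\sum_{k\ge1}2^{-kp}\phi(y_k).$$
This is at least $c$ exactly when every $y_k$ is one of the extreme points $v_j$, $j\in\mathbb N$. Both F1 and F2 follow. □

We can now state the main theorem.

**Theorem 3.** *Let $(X,f)$ be of Type I or Type II. The following are equivalent.*

*(i) The gradient $\nabla f$ is weakly sequentially continuous.*

*(ii) For every nonempty closed convex $C\subset X$, there is a Borel method that converges strongly to a point of $\Omega$ whenever $g$ satisfies A1–A4, $S$ is right Bregman relatively nonexpansive and $\Omega\ne\emptyset$.*

*(iii) For every closed half-space $H\subset X^*$, there is a Borel map $s:\mathcal L\to X$ such that $s(q)\in\operatorname{Argmin}q\cap F(R_H)$ whenever this set is a singleton.*

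*In Type I, these conditions hold exactly when $X=L^2[0,1]$, with an equivalent norm, and $f$ has the form (9). In Type II, they hold exactly when $\Phi$ is a multiple of $t^p$ and $J_p$ is weakly sequentially continuous on $E$. In all other cases of the two types, the conclusions of Theorem 2 hold.*

**Proof of Theorem 3.** Lemma 6 and Theorem 1 show that (i) implies (ii).

Assume (ii), and run the method with $C=X$, $S=R_H$ and $g(x,y)=q(y)-q(x)$. The values of $S$ and $g$ are continuous in $q$ and the query. The values of $P$ are Borel in $q$ and the query. To see this, take the first term of a fixed dense sequence at which $\lambda q+D_f(\cdot,x)$ is within $1/n$ of its infimum. This term is a Borel function of $(q,\lambda,x)$, and it converges to the minimizer by Lemma 1 and (5).

Hence every iterate is a Borel function of $q$. The limit of the iterates, defined as $0$ where it does not exist, is the map required in (iii).

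Assume (iii). By Theorem 2, $f$ has no frame, so Lemma 7 or Lemma 9 gives the stated form of $f$. Finally, each of these forms implies (i). In Type I,
$$\nabla f(x)=\theta'\Big(\int x\Big)\mathbf 1+2a\Big(x-\int x\Big).$$
In Type II, $\nabla f$ is a constant multiple of $(J_px_k)_k$, and a bounded sequence in $X^*$ converges weakly as soon as each of its coordinates does.

If the conditions fail, then Lemma 7 or Lemma 9 provides a frame, and Theorem 2 applies. □

## 4. Application

We first specialize the results to the kernels in common use.

**Corollary 1.** *Let $1<p,r<\infty$. The conclusions of Theorem 2 hold in each of the following cases.*

*(i) $X=L^p[0,1]$ and $f=\frac1r\|\cdot\|^r$, unless $p=r=2$.*

*(ii) $X$ is separable, uniformly convex and uniformly smooth, $X$ contains $\ell_p$ isometrically, and $f=\frac1r\|\cdot\|^r$ with $r\ne p$.*

*(iii) $X=\ell_2$ and $f=\frac14\|\cdot\|^4+\frac12\|\cdot\|^2$.*

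*In contrast, Theorem 1 applies to $X=\ell_p$ with $f=\frac1p\|\cdot\|^p$.*

**Proof of Corollary 1.** Cases (i) and (iii), the last assertion, and case (ii) for $X=\ell_p$ follow from Theorem 3. A frame for the restriction of $f$ to a closed subspace is a frame for $f$, since $\langle e,\nabla f(x)\rangle$ is a directional derivative. Together with Lemma 9, this proves (ii) in general. □

For the standard kernel $\frac12\|\cdot\|^2$ and $p\ne2$, case (ii) covers $\ell_p$, the Sobolev spaces $W^{1,p}$ with their usual $p$-sum norms, and the Schatten classes $S_p$. Use disjointly supported functions in $W^{1,p}$ and diagonal operators in $S_p$.

Even when Theorem 1 applies, the problem can be expensive. The next result shows this in finite dimensions, and it includes the kernels $\frac1p\|\cdot\|_p^p$ with $p\ne2$. Its proof uses the familiar device of hiding a point from an oracle (cf. [20]) and a tail estimate in the manner of Montgomery-Smith [21].

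**Theorem 4.** *Let $\varphi:\mathbb R\to\mathbb R$ be admissible and not a quadratic polynomial. There is $\kappa>0$ with the following property. For each $m\ge1$, take $f(x)=\sum_{i=1}^{2m}\varphi(x_i)$ on $\mathbb R^{2m}$. Then there are a half-space $C$ and right projections $S_u$, $u\in\{-1,1\}^m$, such that:*

*(i) Each $C\cap F(S_u)$ is one point, whose coordinates are bounded independently of $m$ and $u$.*

*(ii) For every randomized algorithm that accesses $S_u$ only through at most $N$ evaluations, there is a $u$ for which the probability of returning a point $x\in C$ with $\|x-S_ux\|_1<\kappa m$ is at most $(N+1)e^{-m/8}$.*

**Proof of Theorem 4.** The continuous function $\psi=(\varphi')^{-1}$ is not affine. So there are a sign $\tau$ and an interval $[\alpha-\beta,\alpha+\beta]$ in whose interior $\tau\psi$ lies strictly below its chord. The function
$$\gamma(t)=\tau\big(\psi(\alpha+\beta t)+\psi(\alpha-\beta t)\big)$$
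therefore satisfies $\gamma(t)<\gamma(1)=\gamma(-1)$ for $|t|<1$. Put
$$\kappa=\tfrac12\Big(\gamma(1)-\max_{|t|\le3/4}\gamma(t)\Big),\qquad C=\Big\{x:\tau\sum_ix_i\ge m\gamma(1)\Big\}.$$
For $z\in\mathbb R^m$, let $Az=(\alpha\mathbf 1+\beta z,\alpha\mathbf 1-\beta z)$. Define
$$Z=\{z\in[-1,1]^m:\|z\|_2\le\sqrt m/2\},\qquad S_0=R_{A(Z)},\qquad S_u=R_{A(\operatorname{conv}(Z\cup\{u\}))}.$$

If $x=\nabla f^*(Az)$, then $\tau\sum x_i=\sum\gamma(z_i)$. For $z\in[-1,1]^m$, this point lies in $C$ exactly when $z$ is a vertex of the cube. The only vertex in $\operatorname{conv}(Z\cup\{u\})$ is $u$, which proves (i).

For $z\in Z$, at least $m/2$ coordinates satisfy $|z_i|\le3/4$. Hence
$$\|x-S_0x\|_1\ge\kappa m\qquad\text{for all }x\in C. \tag{13}$$

Now fix $x\in\mathbb R^{2m}$. Put $y=x-S_0x$ and $\nu=(y_i-y_{m+i})_{i\le m}$. By (6), $S_ux=S_0x$ whenever $\langle\nu,u\rangle\le\max_{z\in Z}\langle\nu,z\rangle$. Since $Z$ is the intersection of a cube and a ball, there is a decomposition $\nu=\nu'+\nu''$ with
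$$\max_{z\in Z}\langle\nu,z\rangle=\|\nu'\|_1+\tfrac12\sqrt m\,\|\nu''\|_2.$$
For uniformly random $u$, Hoeffding's inequality now gives
$$\mathbb P(S_ux\ne S_0x)\le\mathbb P\big(\langle\nu'',u\rangle>\tfrac12\sqrt m\,\|\nu''\|_2\big)\le e^{-m/8}.$$

Fix the random choices of the algorithm and run it on $S_0$. Except with probability $(N+1)e^{-m/8}$, the mapping $S_u$ agrees with $S_0$ at all queries and at the output. In that event the run on $S_u$ is the same, and it fails by (13). Averaging over the random choices proves (ii). □

For quadratic $\varphi$ and a projection $S$, alternating projections reach such an accuracy in a number of steps independent of $m$, provided that the starting point and some solution have uniformly bounded coordinates.

## 5. Examples

The first example shows that the obstruction already occurs in a single problem with computable data.

**Example 1.** Let $X=\ell_4(\mathbb N^{<\mathbb N})$, $f=\frac12\|\cdot\|^2$ and $g=0$. Then $\nabla f(x)_\sigma=\|x\|^{-2}x_\sigma^3$. Let $S=R_H$, where $H=\{\xi:\xi_\emptyset\le\sqrt{15}/4\}$. Given a tree $T$, define $C$ by the linear constraints
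$$x_\emptyset=1,\qquad x_\sigma\ge0,\qquad2\sum_{j\le n}x_{(\sigma,j)}\le x_\sigma\quad(n\ge1),\qquad x_\sigma=0\quad(\sigma\notin T).$$

On $C$, the coordinates with $|\sigma|=k$ sum to at most $2^{-k}$. Hence $\|x\|^4\le16/15$, with equality exactly when each level has one nonzero coordinate, equal to $2^{-k}$. These coordinates must then lie along a branch of $T$. Since $\nabla f(x)_\emptyset=\|x\|^{-2}$ on $C$, the common solutions are precisely these branch vectors.

There is a computable tree whose only branch is not arithmetical. Indeed, the set of true sentences of arithmetic is a $\Pi^0_2$ singleton ([22], Chapter II), and one adjoins the least witnesses. For this tree, the constraints form a computable list and problem (4) has exactly one solution. No computable sequence converges to that solution, even coordinatewise. Neither does any finitely iterated limit of a computable array, since the branch would then be arithmetical.

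The second example shows that Theorem 3 needs some structural assumption on the kernel.

**Example 2.** On $\ell_2$, with coordinates indexed by $j\ge0$, let
$$f(x)=\tfrac12\|x\|^2+\Big(1+x_0^2+\sum_{j\ge1}(x_j-3)_+^2\Big)^{1/2}.$$
This function is strongly convex with Lipschitz gradient, so it is admissible. On each ball of radius one, its second term depends on finitely many coordinates. Theorem 1 therefore applies.

However, for the unit vector basis, $e_0+4e_j\rightharpoonup e_0$. The zeroth coordinate of $\nabla f$ equals $1+1/\sqrt3$ along this sequence and $1+1/\sqrt2$ at its limit. Thus condition (ii) of Theorem 3 holds while condition (i) fails.

## 6. Conclusions

For kernels of Types I and II, the common solution problem for an equilibrium problem and a right Bregman relatively nonexpansive mapping has no intermediate level of measurable solvability. Either one strongly convergent sequence suffices, or no Borel rule finds even a unique solution. Weak sequential continuity of $\nabla f$ separates the two cases. In particular, the convergence theory for left mappings has no measurable right counterpart in $\ell_p$ or $L^p[0,1]$, $p\ne2$, with the standard kernel.

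We have not characterized solvability for arbitrary admissible kernels. Theorem 1 gives a sufficient condition, and Theorem 2 gives an obstruction. A natural next question is whether an admissible kernel must have the non-Borel behavior of Theorem 2 when its gradient is weakly sequentially continuous on no ball.
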